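# Exact Learning Curves of One-hidden-layer Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional network with $k$ non-overlapping patches and a filter of size $r$ has $k+r$ parameters. We ask exactly how many samples they cost, and how the answer depends on the activation function. We take Gaussian inputs, leave both layers unknown, and let $k$, $r$ and the sample size $n$ grow proportionally. For sigmoid, tanh, erf and softplus, we determine the limiting minimax risk at every sample size and positive noise level, and attain it in nearly linear time. Learning begins at an explicit multiple of $\sqrt{kr}$ samples, and $(1+\epsilon)(k+r)$ noiseless samples give vanishing error. For ReLU and leaky ReLU, the same formula and algorithm are optimal when $n>1.06(k+r)$. For these two activations the constant $1.06$ cannot be replaced by $1$.

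## 1 Introduction

Weight sharing leaves a convolutional neural network (CNN) with far fewer parameters than inputs. The standard model for studying what those parameters cost is a teacher network with one filter of size $r$, $k$ disjoint patches and a linear second layer. Du et al. (2018b) found the minimax rate for the linear activation, up to logarithms. Cao and Gu (2019) introduced approximate gradient descent, which applies to every monotone Lipschitz activation. When the activation has Gaussian mean zero, it reaches error $\epsilon$ with $\tilde O((k+r)/\epsilon^2)$ samples. They regarded this as tight because it matches the linear case.

That comparison suggests that the nonlinearity is free. However, it ignores constants, and constants are where the activation would show. In this paper we ask: *what is the exact learning curve of a nonlinear CNN, and can an efficient algorithm learn it from one sample per parameter?* Our contributions are the following.

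- We give a message passing algorithm with a spectral start. We compute its limiting accuracy for every monotone Lipschitz activation (Theorem 4.1).
- We associate a constant $K\ge1$ with the activation. The algorithm attains the exact minimax risk at every sample size if $K=1$, and otherwise whenever $n>K(k+r)$ (Theorem 4.3). The usual smooth activations have $K=1$, and ReLU has $K\le1.06$.
- We show that the activation does matter. Without noise, exhaustive search always succeeds with $(1+\epsilon)(k+r)$ samples. Message passing matches this when $K=1$, but its threshold for ReLU is strictly larger (Theorem 4.4).

| | Activation | Second layer | Result |
|---|---|---|---|
| Du et al. (2018b) | linear | unknown | minimax rate, up to logarithms |
| Schülke et al. (2016) | linear | unknown | exact curve, by the non-rigorous replica method |
| Goel et al. (2018) | (leaky) ReLU | known | polynomial upper bound |
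| Cao and Gu (2019) | monotone | unknown | rate, up to constants and logarithms |
| **This paper** | as in Lemma 4.2 | unknown | exact minimax curve, attained efficiently |

*Table 1: Comparison with related work.*

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, with inner product $\langle\cdot,\cdot\rangle$. The spectral norm is $\|\cdot\|_{\rm op}$, and $\|\cdot\|_\infty$ is the largest absolute entry. Scalar functions act entrywise, and $\circ$ is the entrywise product. Constants $c,C>0$ do not depend on $n$. We write $A\approx B$ if $\|A-B\|=O_P(n^{-c})$ for some $c>0$. Throughout, $L=\lceil\log^2n\rceil$.

## 2 Related Work

Brutzkus and Globerson (2017) and Du et al. (2018a) analyzed gradient descent for non-overlapping ReLU networks. Goel et al. (2018) and Du and Goel (2018) allowed overlaps and symmetric inputs. Yang et al. (2026) estimate filters by Stein's method. These works do not determine optimal constants. Mori and Weber (2026) derive exact equations for online SGD, with a fixed number of patches and a known second layer.

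Exact optimal errors are known for a single neuron (Barbier et al., 2019). The linear CNN is rank-one matrix sensing, for which Schülke et al. (2016) predicted the optimal error. Their work is the closest to ours, and equations (4.3) below are the nonlinear counterpart of their fixed-point equations. A nonlinear CNN is no longer a function of boundedly many linear measurements of its input. It also has no rotational symmetry in the second layer.

Several of our tools are borrowed.

- The algorithm is a form of approximate message passing (Donoho et al., 2009). We analyze it by Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), in a form close to that of Li and Wei (2022).
- Spectral starts for such algorithms appear in Montanari and Venkataramanan (2021). We handle ours with a bidiagonal model, as in Bloemendal and Virág (2013).
- Proving optimality by integrating an algorithm's error is the area argument (Montanari and Tse, 2006; Deshpande and Montanari, 2014). Reeves and Pfister (2019) integrate over the sample size, as we do.

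The new difficulty is that a number of nonlinear units proportional to $n$ share one filter. We eliminate the second layer by ridge regression and control that regression uniformly.

## 3 The One-hidden-layer Convolutional Neural Network

An input consists of $k$ independent patches $x_1,\dots,x_k\sim N(0,I_r)$. We observe $n$ independent samples of
$$y=f^*(x)+\varepsilon,\qquad f^*(x)=\sum_{j=1}^kv_j^*\,\sigma(w^{*\top}x_j),$$
where $\varepsilon\sim N(0,\nu^2)$ is independent of $x$. The activation $\sigma$ and the noise level $\nu\ge0$ are fixed and known.

**Assumption 3.1.** $\sigma$ is nonconstant, nondecreasing and 1-Lipschitz.

**Assumption 3.2.** For a fixed $\zeta\in(0,1/2)$, the pair $(w^*,v^*)$ lies in
$$\Theta=\{(w,v):\|w\|=\|v\|=1,\ \|v\|_\infty\le k^{-\zeta}\}.$$

**Remark 3.3.** The first assumption is that of Cao and Gu. The second fixes the scale and says that no patch dominates. It covers normalized average pooling and, with high probability, a normalized Gaussian second layer.

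Put $m=k+r$. We let $n/m\to\alpha\in(0,\infty)$ and $k/m\to\beta\in(0,1)$, and write $\bar\beta=1-\beta$. The loss and the minimax risk are
$$\mathcal L(\hat f)=\mathbb E_x(\hat f(x)-f^*(x))^2,\qquad \mathcal R_n=\inf_{\hat f}\sup_\Theta\mathbb E\,\mathcal L(\hat f).$$

For standard Gaussians $z,z'$ with correlation $q$, let
$$\kappa=\mathbb E\sigma(z),\quad \Delta=\operatorname{Var}\sigma(z),\quad \xi=\mathbb E[z\sigma(z)]>0,\quad \psi(q)=\operatorname{Cov}(\sigma(z),\sigma(z')).$$
The Hermite expansion gives $\psi(q)=\sum_{j\ge1}\psi_jq^j$, with $\psi_j\ge0$, $\psi_1=\xi^2$, $\psi(1)=\Delta$ and $\psi'(1)=\mathbb E\sigma'(z)^2\le1$. Write $\bar\sigma=\sigma-\kappa$. For $0<q<1$ define
$$g_q(x)=\mathbb E\,\bar\sigma(\sqrt q\,x+\sqrt{1-q}\,z),\qquad h_q(x)=\mathbb E\,\sigma'(\sqrt q\,x+\sqrt{1-q}\,z).$$
Both functions are Lipschitz, and $|h_q|\le1$. Moreover $\mathbb Eg_q(z)=0$, $\mathbb Eg_q(z)^2=\psi(q)$ and $\mathbb Eh_q(z)^2=\psi'(q)$.

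## 4 Ridge Message Passing

### 4.1 Algorithm Description

Let $X_i\in\mathbb R^{k\times r}$ have as rows the patches $x_{ij}$ of sample $i$. We regard the inputs as one linear map $X:\mathbb R^r\to\mathbb R^{n\times k}$, with
$$(Xw)_{ij}=w^\top x_{ij},\qquad X^\top U=\sum_{i,j}U_{ij}x_{ij}.$$

For $0<q<1$ put $\tau(q)=\nu^2+\Delta-\psi(q)>0$. Define $P=P(q)\in(0,1)$ and $\gamma=\gamma(q)$ by
$$\frac{\beta P}{1-P}=\frac{\alpha\psi(q)}{\nu^2+\Delta-P\psi(q)},\qquad \bar\beta\gamma=\frac{\alpha P\psi'(q)}{\nu^2+\Delta-P\psi(q)}.\tag{4.1}$$
The first equation reads $\beta P\,[1+\tau/(\psi(1-P))]=\alpha$. So $P$ is unique, and both $P$ and $\gamma$ increase strictly with $q$ and with $\alpha$. Set
$$\alpha_0=\frac{\sqrt{\beta\bar\beta}\,(\nu^2+\Delta)}{\xi^2},\qquad\lambda=\frac{n\xi^2}{\nu^2+\Delta},$$
and, when $\alpha>\alpha_0$,
$$q_1=\frac{\lambda^2-kr}{\lambda(\lambda+r)},\qquad q_{t+1}=\frac{\gamma(q_t)}{1+\gamma(q_t)}.\tag{4.2}$$
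In the algorithm and its analysis, these numbers are computed from the actual ratios $n/m$ and $k/m$. We use the same symbols for their limits.

**Algorithm 1.** Set aside $\lceil\sqrt n\rceil$ samples, and let $n$ now denote the number remaining.

1. Let $\bar y$ be the mean label. If $\alpha\le\alpha_0$, return the constant $\bar y$.
2. Put $\tilde y=y-\bar y\mathbf 1$, $u=\tilde y/\|\tilde y\|$ and $M=\sum_iu_iX_i$. Apply $(MM^\top)^L$ to a standard Gaussian vector and normalize, obtaining $b$.
3. For each sign, start from $U^0=\pm ub^\top$ and $w^1=X^\top U^0/\|X^\top U^0\|$. For $t=1,\dots,T$, compute
$$\begin{aligned}
Z^t&=Xw^t-\sqrt{r(1-q_t)}\;U^{t-1}/\|U^{t-1}\|, & S^t&=g_{q_t}(Z^t),\\
R^t&=\big(S^tS^{t\top}/k+\tau(q_t)I\big)^{-1}\tilde y, & v^t&=S^{t\top}R^t/k,\\
U^t&=(R^tv^{t\top})\circ h_{q_t}(Z^t),\\
\tilde w^{t+1}&=X^\top U^t-\big[\langle Z^t,U^t\rangle-r\gamma(q_t)\sqrt{q_t}\big]w^t, & w^{t+1}&=\tilde w^{t+1}/\|\tilde w^{t+1}\|.
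\end{aligned}$$
4. Each run gives a predictor $\bar y+\sum_jv_j^Tg_{q_T}(\langle w^T,x_j\rangle)$. Return the one, $\hat f_T$, with the smaller squared error on the reserved samples.

Counting evaluations of $g_q$ and $h_q$ as single operations, the running time is $O(nkr(L+T))$. This is nearly linear in the size of the data.

### 4.2 Convergence Analysis of Algorithm 1

The fixed points of (4.2) solve
$$\frac{\bar\beta q}{1-q}=\frac{\alpha p\psi'(q)}{\nu^2+\Delta-p\psi(q)},\qquad\frac{\beta p}{1-p}=\frac{\alpha\psi(q)}{\nu^2+\Delta-p\psi(q)}.\tag{4.3}$$
They can be parametrized by $q$. Define $p=p(q)\in(0,1)$, $\rho(q)$ and $\mathcal E(q)$ by
$$\frac{\beta p^2}{1-p}=\frac{\bar\beta q\psi(q)}{(1-q)\psi'(q)},\qquad\rho(q)=\frac{\beta p}{(1-p)\psi(q)},\qquad\mathcal E(q)=\Delta-p\psi(q),\tag{4.4}$$
with $p(0)=0$ and $p(1)=1$. Then (4.3) says that $p=p(q)$ and $\alpha=A(q)$, where
$$A(q)=\rho(q)\big(\nu^2+\mathcal E(q)\big)=\beta p+\frac{\bar\beta q\,(\nu^2+\Delta-\psi(q))}{p\,(1-q)\,\psi'(q)}.\tag{4.5}$$
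Note that $A(0+)=\alpha_0$.

Let $q_*=0$ if $\alpha\le\alpha_0$. Otherwise let $q_*$ be the smallest root of $A(q)=\alpha$ in $(0,1)$, or $1$ if there is none. Put $p_*=p(q_*)$ and $\mathcal E_*=\mathcal E(q_*)$.

**Theorem 4.1.** Let $\nu\ge0$ and $\alpha>\alpha_0$. One of the two runs, which we call the aligned run, satisfies
$$\langle w^T,w^*\rangle\to\sqrt{q_T},\qquad\langle v^T,v^*\rangle\to P(q_T),\qquad\|v^T\|^2\to P(q_T)$$
in probability for every fixed $T$, uniformly over $\Theta$. As $T\to\infty$, we have $q_T\uparrow q_*$ and $P(q_T)\to p_*$. Moreover, for every $\alpha>0$,
$$\limsup_{T\to\infty}\ \limsup_{n\to\infty}\ \sup_\Theta\mathbb E\,\mathcal L(\hat f_T)\le\mathcal E_*.$$

Thus $(k+r)A(q)$ is the number of samples needed by the algorithm to reach squared correlation $q$ with the filter, whenever $A$ is increasing.

### 4.3 Optimality

Define
$$\Omega(q)=\frac{\psi''(q)}{\psi'(q)}+\frac{\psi'(q)}{\psi(q)}-\frac1q,$$
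which vanishes for the linear activation. Let $K$ be the smallest number $K\ge1$ such that
$$(1-q)\Omega(q)+q/K\le1\quad\text{for all }q\in(0,1),\tag{4.6}$$
with $K=\infty$ if there is none. In particular, $K=1$ exactly when $\Omega\le1$.

**Lemma 4.2.** We have $K=1$ for sigmoid, tanh, softplus and the erf activation $\int_0^ze^{-t^2/2}dt$. We have $K\le1.06$ for $\sigma(z)=\max(z,az)$ with $0\le a<1$.

The next theorem is our main result.

**Theorem 4.3.** Let $\nu>0$, and suppose that $K=1$ or $\alpha>K$. Then
$$\lim_{n\to\infty}\mathcal R_n=\mathcal E_*.$$
The correlations $q_*$ and $p_*$ are also optimal. If $(w^*,v^*)$ is uniform on $\Theta$, then any unit-vector estimators $\hat w,\hat v$ satisfy
$$\langle\hat w,w^*\rangle^2\le q_*+o_P(1),\qquad\langle\hat v,v^*\rangle^2\le p_*+o_P(1).$$

When $K=1$, learning therefore begins exactly at $n=\sqrt{kr}\,(\nu^2+\Delta)/\xi^2$. For large $\alpha$, (4.3) gives
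$$1-q_*\sim\frac{r\nu^2}{n\,\mathbb E\sigma'(z)^2},\qquad1-p_*\sim\frac{k\nu^2}{n\Delta}.$$
Nothing here depends on $\kappa$, whereas the second-layer bound of Cao and Gu carries extra powers of $k$ when $\kappa\ne0$.

For the noiseless problem, let $\alpha_1$ be the supremum of $A$ on $(0,1)$ at $\nu=0$.

**Theorem 4.4.**

1. At $\nu=0$, we have $\mathcal E_*=0$ for $\alpha>\alpha_1$. For $\alpha<\alpha_1$, $\mathcal E_*$ is bounded away from zero uniformly in $\nu\ge0$. Furthermore, $1\le\alpha_1\le K$.
2. If $\psi''(q)\to\infty$ as $q\to1$, then $\alpha_1>1$. This applies to ReLU and leaky ReLU.
3. For every activation, every $\alpha>1$ and every $\epsilon>0$, there is $\delta>0$ such that $\limsup_n\mathcal R_n\le\epsilon^2$ whenever $\nu\le\delta$.

**Remark 4.5.** When $K=1$, Algorithm 1 reaches vanishing error from $(1+\epsilon)(k+r)$ noiseless samples. By Theorem 4.3, no method that tolerates arbitrarily small noise can do so from $(1-\epsilon)(k+r)$.

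For ReLU we have $1<\alpha_1\le1.06$. When $1<\alpha<\alpha_1$ and the noise is small, the minimax risk is strictly below $\mathcal E_*$. So some restriction on $\alpha$ in Theorem 4.3 is necessary.

## 5 Proof of the Main Theory

The proof has four steps: (i) represent the algorithm's access to $X$ by independent Gaussians, (ii) analyze the spectral start, (iii) analyze one iteration, and (iv) integrate the resulting curve to obtain the lower bound. The lemmas are proved in Appendix B.

Consider a procedure that knows $w^*$, $v^*$, the noise and the algorithm's random seed. It sees $X$ through $O(L)$ adaptively chosen products $Xa$ and $X^\top U$, beginning with $Xw^*$. Orthonormalize the two kinds of queries to obtain $e_0=w^*,e_1,\dots$ and $F_1,F_2,\dots$. If a query lies in the span of earlier ones, add an arbitrary new direction.

**Lemma 5.1.** There are standard Gaussian matrices $G_0=Xw^*,G_1,\dots\in\mathbb R^{n\times k}$ and standard Gaussian vectors $\eta_1,\eta_2,\dots\in\mathbb R^r$ with the following properties.

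- Each is independent of the noise and of everything that precedes its query.
- $G_l-Xe_l$ lies in the span of the earlier $F_s$, and $\eta_s-X^\top F_s$ lies in the span of the earlier $e_l$.
- Put $\mathcal Ga=\sum_l\langle e_l,a\rangle G_l$ and $\mathcal HU=\sum_s\langle F_s,U\rangle\eta_s$. Uniformly over unit $a\in\operatorname{span}(e_l)$ and unit $U\in\operatorname{span}(F_s)$,
$$Xa=\mathcal Ga+\mathcal H^\top a+O_P(L),\qquad X^\top U=\mathcal HU+\mathcal G^\top U+O_P(L),\tag{5.1}$$
$$\mathcal H^\top\mathcal HU/r\approx U,\qquad\mathcal H^\top w^*=O_P(L).\tag{5.2}$$

Write $\bar U^t=U^t/\|U^t\|$. Our induction hypothesis is
$$w^t\approx\sqrt{q_t}\,w^*+\sqrt{(1-q_t)/r}\;\mathcal H\bar U^{t-1}.\tag{5.3}$$

**Lemma 5.2.** Let $\alpha>\alpha_0$. There is such a procedure that makes $O(L)$ preliminary queries, then executes one of the two runs of Algorithm 1, and satisfies (5.3) at $t=1$.

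For a coefficient vector $a=(a_0,a_1,\dots)$, write $G(a)=\sum_la_lG_l$.

**Lemma 5.3.** Let $q$ be deterministic with a limit in $(0,1)$. Let a unit vector $a$ and a matrix $Z$ depend arbitrarily on all the randomness, subject to
$$a_0\approx\sqrt q,\qquad (Z-G(a))/\sqrt n\approx0.$$
Compute $R,v,U$ from $(\tilde y,Z,q)$ as in Algorithm 1. Then
$$\langle v,v^*\rangle\approx\|v\|^2\approx P(q),\qquad\|U\|^2/r\approx\gamma(q),$$
$$\sup_{d\perp a,\ \|d\|=1}\big|\langle G(d),U\rangle/r-\gamma(q)d_0\big|\approx0.$$

**Lemma 5.4.** If $K=1$, then $A'>0$ on $(0,1)$ for every $\nu\ge0$. If $\alpha>K$, then $\alpha/\rho-\mathcal E$ has negative derivative on $(0,1)$ and tends to $0$ as $q\to1$.

**Proof of Theorem 4.1.** Assume (5.3). By (5.2),
$$\langle w^t,w^*\rangle\approx\sqrt{q_t},\qquad\mathcal H^\top w^t/\sqrt r\approx\sqrt{1-q_t}\,\bar U^{t-1}=(Xw^t-Z^t)/\sqrt r.\tag{5.4}$$
Together with (5.1), this gives $(Z^t-\mathcal Gw^t)/\sqrt n\approx0$. So Lemma 5.3 applies with $a_l=\langle e_l,w^t\rangle$, and it yields the claims about $v^t$.

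Write $\gamma=\gamma(q_t)$ and $\Pi=I-w^tw^{t\top}$. The last conclusion of Lemma 5.3 says that $\Pi\mathcal G^\top U^t/r\approx\gamma\Pi w^*$. The update can be written as
$$\tilde w^{t+1}=\Pi X^\top U^t+\langle Xw^t-Z^t,U^t\rangle w^t+r\gamma\sqrt{q_t}\,w^t.$$
By (5.1) and (5.4),
$$\frac{\tilde w^{t+1}}r\approx\frac{\Pi\mathcal HU^t+\langle w^t,\mathcal HU^t\rangle w^t}r+\gamma\Pi w^*+\gamma\sqrt{q_t}\,w^t\approx\gamma w^*+\sqrt{\gamma/r}\;\mathcal H\bar U^t.$$
By (5.2), the squared norm of the right side is $\approx\gamma^2+\gamma$. Normalizing gives (5.3) at $t+1$. The argument holds along every sequence of parameters in $\Theta$, so the convergence is uniform.

Next we study the recursion (4.2). The map $\Phi=\gamma/(1+\gamma)$ is continuous and increasing. For fixed $q$ it increases strictly with $\alpha$, and it equals $q$ at $\alpha=A(q)$. Hence $\Phi(q)-q$ has the sign of $\alpha-A(q)$.

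Since $\psi(q)\ge\xi^2q$ and $\psi'\ge\xi^2$, (4.1) gives
$$\gamma(q)>\frac{\lambda^2q}{r(k+\lambda q)}\ge\frac q{1-q}\qquad(0<q\le q_1).$$
Thus $q_1<q_*$, and $q_t\uparrow q_*$. If $q_*<1$, then $P(q_t)\to P(q_*)=p_*$. If $q_*=1$, then $P(q_t)>p(q_t)\to1$.

Finally, for unit $w$, the predictor $\bar y+\sum_jv_jg_q(w^\top x_j)$ has loss
$$(\bar y-\kappa\mathbf 1^\top v^*)^2+\Delta-2\langle v,v^*\rangle\,\psi\big(\sqrt q\,\langle w,w^*\rangle\big)+\|v\|^2\psi(q).\tag{5.5}$$
For the aligned run this tends to $\Delta-P(q_T)\psi(q_T)$.

In both runs $\|v^T\|\le\|\tilde y\|/(2\sqrt{k\tau(q_T)})$, so the prediction errors have bounded moments of every order. The losses are therefore uniformly integrable, and validation adds $O(n^{-1/4})$ to the expected loss. For $\alpha\le\alpha_0$, the constant predictor has risk $\Delta+o(1)$. ∎

**Proof of Theorem 4.3.** Theorem 4.1 gives the upper bound. For the lower bound, draw $\theta=(w^*,v^*)$ uniformly from $\Theta$, which has measure $1-o(1)$ in the product of the two spheres.

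Let $B_i$ be the Bayes risk with $i$ samples. It is nonincreasing in $i$, and $B_0\le\Delta+\kappa^2$. Let $I_i$ be $2/m$ times the mutual information between $\theta$ and $i$ samples. By Theorem 4.1, at every noise level,
$$\limsup B_i\le\mathcal E_*(\alpha')\quad\text{whenever }i/m\to\alpha'.\tag{5.6}$$

Put $\omega=\nu^{-2}$. We have
$$I_{i+1}-I_i\le\frac1m\log(1+\omega B_i),\qquad\frac{dI_n}{d\omega}\le\frac nm\cdot\frac{B_{n-1}}{1+\omega B_{n-1}}.\tag{5.7}$$
The first bound holds because the Gaussian maximizes entropy at given variance. The second follows from Lemma C.4: estimate $f^*$ at each training input by the best fixed convex combination of its label and the Bayes prediction from the other samples.

We work in the region of $(\alpha,\nu)$ allowed by the theorem. There Lemma 5.4 shows that $q_*<1$ is continuous, and continuously differentiable away from $\alpha=\alpha_0$. Define
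$$J=\alpha\log(1+\omega\mathcal E_*)-\bar\beta\,[q_*+\log(1-q_*)]-\beta\,[p_*+\log(1-p_*)].$$
When $q_*>0$, equations (4.3) say that this expression, with $\mathcal E_*=\Delta-p_*\psi(q_*)$, is stationary in $(q_*,p_*)$. So on both sides of $\alpha_0$,
$$\partial_\alpha J=\log(1+\omega\mathcal E_*),\qquad\partial_\omega J=\frac{\alpha\mathcal E_*}{1+\omega\mathcal E_*}.$$
Integrate from $\alpha=0$ if $K=1$, and from $\omega=0$ otherwise. By (5.6), (5.7) and the reverse Fatou lemma,
$$\limsup I_n\le J(\alpha).\tag{5.8}$$

Now take a large ratio $\alpha'$, and let $n'=\lfloor\alpha'm\rfloor$, with corresponding values $q_*,p_*,\mathcal E_*$. Consider the event that one of the two runs has squared correlations at least $q_*-\epsilon$ with $w^*$ and $p_*-\epsilon$ with $v^*$. For large $T$, its probability tends to one.

If $\theta$ were independent of the data, the volume of spherical caps would bound this probability by
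$$e^{o(m)}(1-q_*+\epsilon)^{r/2}(1-p_*+\epsilon)^{k/2}.$$
Apply data processing for relative entropy to this event, and let $\epsilon\to0$. We obtain
$$\liminf I_{n'}\ge-\bar\beta\log(1-q_*)-\beta\log(1-p_*)\ge J(\alpha')-\big[\alpha'\omega\mathcal E_*-\bar\beta q_*-\beta p_*\big].\tag{5.9}$$
As $\alpha'\to\infty$, we have $q_*,p_*\to1$ and $\mathcal E_*\to0$. Also
$$\frac{\alpha'\mathcal E_*}{\nu^2+\mathcal E_*}=\beta p_*+\frac{\bar\beta q_*(\Delta-\psi(q_*))}{p_*(1-q_*)\psi'(q_*)}\to1.$$
Hence the bracket in (5.9) tends to zero.

Suppose that $B_n\le\mathcal E_*(\alpha)-2\epsilon$ along a subsequence. Since $B_i$ is monotone and $\mathcal E_*$ is continuous, (5.6) then improves by $\epsilon$ on a fixed interval to the right of $\alpha$. Sum the first bound in (5.7) from $n$ to $n'$ and use (5.8). Along the subsequence this gives
$$\limsup I_{n'}\le J(\alpha')-c,$$
with $c>0$ independent of $\alpha'$. For large $\alpha'$ this contradicts (5.9). Therefore $\mathcal R_n\ge B_n\to\mathcal E_*$.

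It remains to bound the correlations. Let $\alpha>\alpha_0$, and suppose that $\langle\hat w,w^*\rangle^2\ge q_*+\epsilon$ with probability at least $\epsilon$ along a subsequence. Enlarge the algorithm's list of predictors by replacing $w^T$ with $\pm\hat w$, and validate on $\lceil\sqrt n\rceil$ further samples. By (5.5), for large $T$ the resulting risk is below $\mathcal E_*$ by a constant, which is impossible.

For $\hat v$, replace $v^T$ with $\pm\sqrt{P(q_T)}\,\hat v$ instead. The case $\alpha\le\alpha_0$ follows by comparison with ratios decreasing to $\alpha_0$. ∎

**Proof of Theorem 4.4.** *Part 1.* The first claim is the definition of $q_*$. If $\alpha<\alpha_1$, there is $q'<1$ with $A(q')>\alpha$ for all $\nu\ge0$. Then $q_*\le q'$, and so $\mathcal E_*\ge\Delta-\psi(q')$.

At $\nu=0$, (4.5) gives $A(1-)=1$, so $\alpha_1\ge1$. For $\alpha>K$, Lemma 5.4 gives $\rho\mathcal E<\alpha$, so $\alpha_1\le K$.

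*Part 2.* By (4.4), $1-p=O(1-q)$. Taylor's theorem and (4.5) give
$$A(q)\ge\beta p+\bar\beta q\Big[1+\frac{(1-q)\psi''(q)}{2\psi'(q)}\Big].$$
This exceeds $1$ when $q$ is close to $1$. The formulas in Appendix A show that $\psi''\to\infty$ for ReLU and leaky ReLU.

*Part 3.* Take a subset of $\Theta$ that is a $\delta$-net in each of $w$ and $v$, with at most $(3/\delta)^m$ points. Minimize $\|\tilde y-\bar\sigma(Xw)v\|$ over it, and predict with $\bar y+\sum_jv_j\bar\sigma(w^\top x_j)$.

Put $y^\circ=\bar\sigma(Xw^*)v^*+\varepsilon$, so that $\|\tilde y-y^\circ\|=O_P(1)$, and put $D=y^\circ-\bar\sigma(Xw)v$. A net point within $\delta$ of the truth in each layer has $\|D\|\le3\delta\sqrt n$ with high probability. So the minimizer has $\|D\|\le4\delta\sqrt n$.

Now fix a net point whose centered network is at $L^2$ distance at least $\epsilon$ from the true one. Apart from the noise, $D_i$ is a sum of $k$ independent terms whose third absolute moments total $O(k^{-\zeta})$. The Berry–Esseen theorem gives $\mathbb Ee^{-D_i^2/\delta^2}\le2\delta/\epsilon$ for large $k$. Hence
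$$\mathbb P(\|D\|\le4\delta\sqrt n)\le(2e^{16}\delta/\epsilon)^n.$$
Since $\alpha>1$, a union bound excludes all such points when $\delta$ is small. The losses are uniformly integrable, which completes the proof. ∎

## 6 Conclusions and Future Work

For the usual smooth activations, equations (4.3) give the entire minimax learning curve, and an efficient algorithm attains it. For ReLU they do so beyond $1.06$ samples per parameter, and at low noise they fail just above one sample per parameter.

We have not proved that every efficient algorithm fails in that window. We have also not determined the minimax risk when $K>1$ and $\alpha\le K$. Other open cases are second layers with a few dominant entries, and exact rather than asymptotically exact noiseless recovery.

## Appendix A: Proofs of Lemmas in Section 4

**Proof of Lemma 4.2.** Write $\Omega=\Omega_1+\Omega_2$, where $\Omega_1=\psi''/\psi'$ and $\Omega_2=(\psi/q)'/(\psi/q)$. The power series gives
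$$\Omega_1\le\psi''/\xi^2,\qquad\Omega_2\le\psi''/(2\xi^2).\tag{A.1}$$
Since $\psi''(1)=\mathbb E\sigma''(z)^2$ for smooth $\sigma$, we have $K=1$ whenever $\mathbb E\sigma''(z)^2\le\frac23\xi^2$. This covers three activations.

- For the sigmoid, $(\sigma'')^2\le1/108$. Also $\sigma'(z)\ge1/4-z^2/16$, so $\xi\ge3/16$.
- For softplus, $(\sigma'')^2\le1/16$ and $\xi=1/2$.
- For erf, $\mathbb E\sigma''(z)^2=3^{-3/2}$ and $\xi^2=1/2$.

For the remaining cases, fix $c\in[0,1]$ and put $\phi_j(q)=q^{j-2}(j-1-cq)$. Then
$$\psi''-c\psi'=\sum_{j\ge2}j\psi_j\phi_j-c\psi_1,\qquad(\psi/q)'-c\,\psi/q=\sum_{j\ge2}\psi_j\phi_j-c\psi_1.\tag{A.2}$$
On $[0,1]$, the function $\phi_j$ is nondecreasing for $j\ge3$, and convex for $j\ne3$.

*Tanh.* Here $\psi_2=0$. By (A.2), it suffices to check $\Omega_1\le3/4$ and $\Omega_2\le1/4$ at $q=1$. The one-dimensional integrals $m_j=\mathbb E\operatorname{sech}^jz$ have numerical values $m_2=0.606$, $m_4=0.464$ and $m_6=0.389$ to three decimals. Thus
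$$\Omega_1(1)=4(1-m_6/m_4)<0.7,\qquad\Omega_2(1)=m_4/(1-m_2)-1<0.2.$$

*ReLU.* With $q=\cos\theta$,
$$\psi'(q)=\frac{\pi-\theta}{2\pi},\qquad\psi''(q)=\frac1{2\pi\sin\theta},\qquad\Delta=\frac{\pi-1}{2\pi},\qquad\psi_3=0.$$
By (A.1),
$$\Omega\le\frac1{(\pi-\theta)\sin\theta}+\frac1{\pi\sin\theta}.$$
Both terms are log-convex in $\theta$. Their sum equals $5/(\sqrt3\pi)$ at $\theta=\pi/3$ and $3/\pi$ at $\theta=\pi/2$. So $\Omega<1$ between these angles.

For $\theta\le\pi/3$, take $c=1/(\pi-1)$. The second function in (A.2) is convex, negative at $0$ and zero at $1$. Hence $\Omega_2\le c<0.467$.

Put $x=\sin(\theta/2)\le1/2$, so that $1-q=2x^2$. The function $[\sqrt{1-x^2}\,(\pi-2\arcsin x)]^{-1}$ is convex, with endpoint values $1/\pi$ and $\sqrt3/\pi$. Therefore
$$(1-q)\Omega_1=\frac x{\sqrt{1-x^2}\,(\pi-2\arcsin x)}\le0.32x+0.47x^2.$$
It follows that
$$(1-q)\Omega+q/1.06\le0.9434+0.32x-0.48x^2<1.$$

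*Leaky ReLU.* Here $\psi=(1-a)^2\psi_{\rm ReLU}+aq$. Adding a linear term can only decrease $\Omega_1$ and $\Omega_2$. ∎

## Appendix B: Proofs of Results in Section 5

### B.1 Proof of Lemma 5.1

Given the past, the restriction of $X$ to the orthogonal complements of the two query spans is standard Gaussian. This follows by induction, because each query is determined by the past.

At a query $e_l$, define $G_l$ from $Xe_l$ by replacing its components along the earlier $F_s$ with fresh standard Gaussians. Define $\eta_s$ from $X^\top F_s$ in the same way. This gives the first two properties.

Consider the two numbers $\langle G_l,F_s\rangle$ and $\langle\eta_s,e_l\rangle$. The one belonging to the earlier query equals $\langle Xe_l,F_s\rangle$. The other is one of the fresh Gaussians, say $N_{ls}$. Hence
$$\langle Xe_l,F_s\rangle=\langle G_l,F_s\rangle+\langle\eta_s,e_l\rangle-N_{ls}.$$
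Orthogonally to the query spans, $Xe_l$ agrees with $G_l$ and $X^\top F_s$ agrees with $\eta_s$. Since $\|N\|=O_P(L)$, we get (5.1). Finally, (5.2) holds because the $\eta_s$ are $O(L)$ independent standard Gaussian vectors in $\mathbb R^r$. ∎

### B.2 Proof of Lemma 5.2

The first query determines $u$. After that, $Ma=(Xa)^\top u$ and $M^\top b=X^\top(ub^\top)$ are admissible queries. Run $L$ steps of Golub–Kahan bidiagonalization from $e_0=w^*$:
$$Me_0=\mu_0b_1,\qquad M^\top b_l=\mu_{l-1}e_{l-1}+\mu_l'e_l,\qquad Me_l=\mu_l'b_l+\mu_lb_{l+1}.$$
The $b_l$ are orthonormal, and $F_l=ub_l^\top$.

By Lemma 5.1, $\mu_l'e_l$ is the projection of $\eta_l$ off $e_0,\dots,e_{l-1}$. Likewise, $\mu_lb_{l+1}$ is the projection of the standard Gaussian vector $G_l^\top u$ off $b_1,\dots,b_l$. So, uniformly for $1\le l\le L$,
$$\mu_l/\sqrt k\approx1,\qquad\mu_l'/\sqrt r\approx1,\qquad e_l\approx\eta_l/\sqrt r.$$

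To find $\mu_0=\|G_0^\top u\|$, let $y^\circ=\bar\sigma(G_0)v^*+\varepsilon$, so that $\|\tilde y-y^\circ\|=O_P(1)$. The vector $G_0^\top y^\circ$ is a sum of $n$ independent vectors. Each has mean $\xi v^*$, a covariance of bounded spectral norm, mean squared norm $k(\nu^2+\Delta)+O(\sqrt k)$, and fourth moment $O(k^2)$. Chebyshev's inequality gives
$$\|G_0^\top y^\circ\|^2=n^2\xi^2+nk(\nu^2+\Delta)+O_P(n^{3/2}).$$
Thus $\mu_0^2/n\approx(k+\lambda)/n$.

Put
$$\vartheta=\frac{\sqrt{kr}}\lambda=\frac{\alpha_0}\alpha<1,\qquad s^2=\frac{(k+\lambda)(r+\lambda)}\lambda,\qquad b^\circ=\sqrt{1-\vartheta^2}\sum_{l=1}^L\vartheta^{l-1}b_l.$$
Substituting into the recurrences gives
$$\frac{M^\top b^\circ}s\approx\sqrt{q_1}\,w^*+\sqrt{\frac{1-q_1}r}\;\mathcal H(ub^{\circ\top}),\qquad\frac{MM^\top b^\circ}{s^2}\approx b^\circ.\tag{B.1}$$

On the orthogonal complement of $w^*$, the matrix $M$ is standard Gaussian. Its second singular value is therefore at most $\sqrt k+\sqrt r+O_P(1)$. On the other hand,
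$$s^2-(\sqrt k+\sqrt r)^2=\lambda(1-\vartheta)^2\ge cn.$$
So (B.1) shows that the top eigenvector of $MM^\top$ is $\approx\pm b^\circ$, with a constant relative spectral gap. The $L$ power iterations then give $\pm b\approx b^\circ$ for one of the signs. With that sign, (B.1) yields (5.3) at $t=1$. ∎

### B.3 Proof of Lemma 5.3

Drop the argument $q$ from $g,h,\tau,P,\gamma$. From a triple $(y,Z,W)$, form
$$S=g(Z),\quad\Sigma=SS^\top/k,\quad Q=(\Sigma+\tau I)^{-1},\quad R=Qy,\quad v=S^\top R/k,\quad U=(Rv^\top)\circ h(Z).$$
We study the four statistics $\langle v,v^*\rangle$, $\|v\|^2$, $\|U\|^2/r$ and $\langle W,U\rangle/r$.

**Step 1: stability.** For a large constant $C_0$, call the triple *regular* if
$$\|y\|,\ \|S\|_{\rm op},\ \|W\circ h(Z)\|_{\rm op}\le C_0\sqrt n,\qquad\|W\|_\infty,\ \|R\|_\infty\le L.$$
Let $(y',Z',W')$ be any triple at Euclidean distance $\delta\le\sqrt n$. The resolvent identity, using only the bounds on $y$ and $S$, gives
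$$\|R-R'\|+\sqrt n\,\|v-v'\|\le C\delta.\tag{B.2}$$
So $D=R'v'^\top-Rv^\top$ has rank at most two and norm at most $C\delta$. If the first triple is regular, then
$$\|U'-U\|\le\|D\|+C\|R\|_\infty\|v\|_\infty\delta\le CL\delta.$$
Moreover,
$$\langle W',U'\rangle-\langle W,U\rangle=\langle W'-W,U'\rangle+\langle W\circ h(Z),D\rangle+\langle W\circ(R'v'^\top),h(Z')-h(Z)\rangle,$$
and each term is $O(L\sqrt n\,\delta)$. Hence every statistic changes by at most $CL\delta/\sqrt n$.

The statistics are bounded on regular triples. So the same Lipschitz bound holds between any two regular triples, whatever their distance.

**Step 2: regularity for fixed directions.** Fix deterministic orthonormal $a,d$ with $|a_0-\sqrt q|\le n^{-c}$. In this step and the next, take
$$y=y^\circ=\bar\sigma(G_0)v^*+\varepsilon,\qquad Z=G(a),\qquad W=G(d).$$
This triple is an $O(1)$-Lipschitz function of the underlying standard Gaussians.

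The matrices $S$ and $W\circ h(Z)$ have independent centered sub-Gaussian entries. Such matrices have spectral norm $O(\sqrt n)$ except with probability $e^{-cn}$ (Vershynin, 2010). The bounds on $\|y\|$ and $\|W\|_\infty$ fail with probability at most $e^{-cL^2}$.

The rows are exchangeable, so $\mathbb ER_i^2\le C$. Let $S_j$ be column $j$ of $S$, and let $Q_{-j}$ be the resolvent without that column. The Sherman–Morrison formula gives $|v_j|\le|S_j^\top Q_{-j}y|/k$. Separating the contribution of patch $j$ to $y$, we get $\mathbb Ev_j^2\le C(k^{-1}+v_j^{*2})$.

Now apply Lemma C.2 to each $R_i$ and $v_j$, with the Lipschitz constants in (B.2). With probability $1-e^{-cL^2}$, the triple is regular and $\|v\|_\infty\le Ck^{-\zeta}$.

**Step 3: limits for fixed directions.** Let $e=y-\mathbb E[y\mid Z]$. Since $\mathbb E[y\mid Z]=g_{a_0^2}(Z)v^*$, we have $(y-Sv^*-e)/\sqrt n\approx0$.

Given $Z$, the $e_i$ are independent and centered, with bounded fourth moments. Their conditional variances have mean $\tau(a_0^2)\approx\tau$ and variance at most $\sum_jv_j^{*4}\le k^{-2\zeta}$. For $B\in\{Q^2,Q\Sigma Q\}$, Chebyshev's inequality and then Lemma C.1 give
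$$\frac{y^\top By}n\approx\frac{v^{*\top}S^\top BSv^*+\tau\operatorname{tr}B}n\approx\frac{\operatorname{tr}(BQ^{-1})}n.$$
In the same way, $\langle v,v^*\rangle\approx\operatorname{tr}(\Sigma Q)/k$.

Put $E=\nu^2+\Delta-P\psi(q)$. Lemma C.1 and the identity $\operatorname{tr}(\Sigma Q)=n-\tau\operatorname{tr}Q$ now yield
$$\langle v,v^*\rangle\approx\|v\|^2\approx P,\qquad\|R\|^2/n\approx\operatorname{tr}Q/n\approx1/E.\tag{B.3}$$

The matrix $h(Z)\circ h(Z)$ has independent bounded entries of mean $\psi'(q)$. Bounding the spectral norm of its centered part gives, with high probability,
$$\big|\|U\|^2-\psi'(q)\|R\|^2\|v\|^2\big|\le C\sqrt n\,\|R\|_\infty\|R\|\,\|v\|_\infty\|v\|\le CnLk^{-\zeta}.$$
So $\|U\|^2/r\approx nP\psi'(q)/(rE)=\gamma$.

For the last statistic, write
$$G_0=a_0Z+\sqrt{1-a_0^2}\,W_0,\qquad W=\frac{d_0}{\sqrt{1-a_0^2}}\,W_0+c'W_1,$$
where $Z,W_0,W_1$ are independent standard Gaussian matrices and $|c'|\le1$. As $W_1$ is independent of $U$, we have $\langle W_1,U\rangle=O_P(\sqrt n)$.

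The matrix $U$ depends on $W_0$ only through $y\in\mathbb R^n$. Also $\|S^\top Q\|_{\rm op}\le\sqrt{k/\tau}$. So the Jacobian of $U$ in $W_0$ has rank at most $n$ and spectral norm at most $C\|y\|/\sqrt n$. By Lemma C.3,
$$\langle W_0,U\rangle=\operatorname{div}_{W_0}U+O_P(\sqrt n).$$
With $H=\sigma'(G_0)\circ h(Z)$, the divergence equals
$$\sqrt{1-a_0^2}\;\sum_{i,j}H_{ij}v_j^*\big[Q_{ii}v_j+R_i(QS)_{ij}/k\big].$$
The second term in the bracket contributes at most $\|R\|\,\|QS\|/k=O_P(\sqrt n)$.

The entries of $H$ are independent and bounded, with mean $\psi'(a_0\sqrt q)$. Replacing $H$ by its mean in the first term costs $O_P(\sqrt n\cdot\sqrt n\cdot\|v^*\|_\infty)$. By (B.3), $\langle W_0,U\rangle/r\approx\sqrt{1-a_0^2}\,\gamma$. Therefore $\langle W,U\rangle/r\approx\gamma d_0$.

**Step 4: all directions.** The exponents in Step 3 do not depend on the choice of $(a,d)$. By Steps 1 and 2 and Lemma C.2, there is $c_1>0$ such that, for each fixed pair, all four statistics are within $n^{-c_1}$ of their targets with probability $1-e^{-cL^2}$.

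The admissible pairs $(a,d)$ have an $n^{-2}$-net of size $e^{O(L\log n)}$. Since $L\log n=o(L^2)$, with high probability regularity and these estimates hold on the whole net.

For the random $a$ and $Z$ of the lemma, every triple $(\tilde y,Z,G(d))$ is within $O_P(n^{1/2-c})$ of a triple from the net, uniformly in $d$. Step 1 completes the proof. ∎

### B.4 Proof of Lemma 5.4

In this proof put
$$s=1-p,\qquad t=\frac{1-q}q,\qquad z=\frac{(1-q)\psi'}\psi,\qquad\chi=\frac{(1-q)\psi''}{\psi'},\qquad Y=1+t-\chi.$$
Then (4.6) reads $Y-z\ge q/K$, and (4.4) reads $\beta p^2/s=\bar\beta q/z$. Logarithmic differentiation gives $(1-q)p'=ps(Y+z)/(1+s)$. Hence
$$(1-q)\frac{\rho'}\rho=\frac{Y-sz}{1+s}>0,\qquad-(1-q)\mathcal E'=p\psi\,\frac{sY+(1+2s)z}{1+s}.\tag{B.4}$$

*The case $\alpha>K$.* Let $x=z/Y<1$. We use the identity
$$\frac s{1-s}+\frac x{1-x}-\frac{s+x+2sx}{1-sx}=\frac{(s-x)^2}{(1-s)(1-x)(1-sx)}\ge0.$$
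Together with (B.4), it gives
$$-\frac{\rho^2\mathcal E'}{\rho'}=\frac{\beta p^2}s\cdot\frac{s+x+2sx}{1-sx}\le\beta p+\frac{\bar\beta q}{Y-z}\le K<\alpha.$$
This says that $(\alpha/\rho-\mathcal E)'<0$. As $q\to1$, we have $\rho\to\infty$ and $\mathcal E\to0$.

*The case $K=1$.* By (B.4), $A'>0$ is equivalent to
$$\frac{\nu^2+\Delta}\psi\,(Y-sz)>(1-s^2)(Y+z).$$
Taylor's theorem gives $\Delta/\psi\ge V:=1+z+z\chi/2$. With $B=z(t-\chi+\chi Y/2)$, it therefore suffices to show positivity of
$$V(Y-sz)-(1-s^2)(Y+z)=Bp^2-(Vz-2B)ps+V(Y-z)s^2.\tag{B.5}$$

Convexity of $\psi$ gives $z\ge t$, and $K=1$ gives $z+\chi\le t+1-q$. Hence $\chi\le1-q\le t$ and $Y\ge1$. Also
$$z+\chi-2t\le-(1-q)^2/q\le-\chi^2.$$
It follows that $B\ge z(t-\chi/2)\ge z^2/2$, that $V(Y-z)\ge(1+t)q=1$, and that
$$V-2B/z=1+(z+\chi-2t)(1+\chi/2)+\chi^2/2\le1.$$
So (B.5) is at least $\frac12z^2p^2-zps+s^2>0$. ∎

## Appendix C: Additional Auxiliary Lemmas

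**Lemma C.1** (Bloemendal et al., 2014, Theorem 2.5 and Remarks 2.6–2.7). Let $n\asymp k$. Let $S\in\mathbb R^{n\times k}$ have i.i.d. centered entries, with variance $\psi\asymp1$ and each moment bounded uniformly in $n$. Let $\tau\asymp1$, and let $P\in(0,1)$ solve
$$\frac P{1-P}=\frac nk\cdot\frac\psi{\tau+\psi(1-P)}.$$
For every deterministic unit vector $v$ and for $j=1,2$,
$$v^\top(S^\top S/k+\tau I)^{-j}v\approx k^{-1}\operatorname{tr}(S^\top S/k+\tau I)^{-j}.$$
For $j=1$, both sides are $\approx(1-P)/\tau$.

The cited theorem treats $j=1$, uniformly near $\tau$ in the complex plane. The case $j=2$ follows by Cauchy's formula.

**Lemma C.2.** Suppose a function of a standard Gaussian vector is $\Lambda$-Lipschitz on a set of probability $1-\epsilon\ge7/8$. Suppose also that it lies in an interval $I$ with probability at least $3/4$. Then it lies within $t$ of $I$ with probability at least $1-\epsilon-2e^{-t^2/(2\Lambda^2)}$.

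*Proof.* Extend the function from that set with the same Lipschitz constant. The extension has its median in $I$. Apply Gaussian concentration. ∎

**Lemma C.3** (second-order Stein inequality; see Bellec and Zhang, 2021). Let $W$ be standard Gaussian in $\mathbb R^N$. Let $U:\mathbb R^N\to\mathbb R^N$ be locally Lipschitz, with $U(W)$ and $\nabla U(W)$ square integrable. Then
$$\mathbb E\big(\langle W,U\rangle-\operatorname{div}U\big)^2\le\mathbb E\|U\|^2+\mathbb E\|\nabla U\|^2.$$

**Lemma C.4** (Guo et al., 2005). Let $Y=\sqrt\omega\,F+N$, where $F$ is a square-integrable random vector and $N$ is an independent standard Gaussian vector. Then
$$\frac d{d\omega}I(F;Y)=\frac12\,\mathbb E\big\|F-\mathbb E[F\mid Y]\big\|^2.$$
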